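# Hidden Convexity of the Stochastic Appointment Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single server processes jobs with independent random durations in a given order, and appointment times are chosen to minimize expected penalties for idle time and delay. With the usual linear penalties this is a convex problem. Jafarnia-Jahromi and Jain observed that with quadratic ($l_2$-type) penalties it is not. We ask whether this non-convexity is intrinsic or comes from the choice of variables. We prove that if the durations have log-concave distribution functions, as lognormal, gamma and Weibull durations do, then for all convex penalties the objective is a convex function of the expected idle times. In particular, the $l_2$-type objective has exactly one local minimizer, and for bounded durations a near-optimal schedule can be computed from samples in polynomial time. The distributional condition is exact: every distribution that violates it produces a non-global local minimum for some convex penalties. For general independent durations, we prove that minimizing the $l_2$-type objective is NP-hard, even though the order of the jobs is fixed.

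## 1 Introduction

Operating rooms, clinics and ports must announce start times before they know how long each job will take. Their costs are often nonlinear, because one long gap in a schedule is worse than several short ones. The optimization theory of appointment scheduling, however, mostly concerns linear costs.

*Problem Statement:* There are $n$ jobs with independent random durations, served in a prescribed order. Each job begins at its appointment time or at the end of the preceding job, whichever is later. The mismatch between these two times, which is either idle time or delay, is charged through a convex penalty. We seek the appointment times with the least expected total penalty.

Jafarnia-Jahromi and Jain [1] studied this problem for a general penalty. They proved that sample average approximation is consistent when the objective is convex, and showed by an example that a quadratic penalty already destroys convexity. The reason is that postponing one appointment shortens the idle time before the next one in a concave way. Their example raises a question: *Does the non-convexity create false local optima and computational hardness, or can it be removed by describing schedules differently?*

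Both happen, depending on the distributions. We describe a schedule by the expected idle time before each job. In these coordinates, convex delay costs are always convex. Convex idle costs are convex as well, provided the distribution functions of the durations are log-concave.

Our contributions are the following.

- For log-concave distribution functions and arbitrary job-dependent convex penalties, the objective is convex in the expected idle times (Theorem 6). Local minima are therefore global, and the gradient bounds the optimality gap (Corollary 9).
- No further distribution can be added to this class (Theorem 11).
- For bounded durations in this class, the $l_2$-type objective can be minimized to any additive accuracy $\epsilon$ in time polynomial in $n$ and $1/\epsilon$ (Theorem 12). For general independent durations the same task is NP-hard (Theorem 13).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats convexity, Section 5 treats computation, and Section 6 concludes. The longer proofs are in Appendix A, and the results we quote are in Appendix B.

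## 2 Literature Review

We discuss only work on a fixed order of jobs. For the choice of the order, see [1,2].

**Scheduling.** The linear objective goes back to Weiss [3], and Denton and Gupta [4] treated it as a stochastic linear program. Begen and Queyranne [5] proved discrete convexity and polynomial solvability for linear costs whose rates satisfy a monotonicity condition, and [6] gave a sampling version. Ge et al. [7] extended these results to a class of piecewise linear costs. This line of work restricts the costs and allows general distributions. For quadratic and general convex penalties, Kemper et al. [8] optimize the appointments one at a time, and Vink et al. [9] neglect the influence of distant jobs. Neither method is guaranteed to reach the joint optimum. We know of no earlier global optimality guarantee, or hardness result, for the quadratic objective with a fixed order.

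**Hidden convexity.** The idea of replacing a randomly truncated decision by its mean is due to Feng and Shanthikumar [10] in inventory theory. Chen et al. [11] developed it into algorithms for revenue management. Our coordinates apply that idea to every start time. It is suited to costs that depend on the truncated quantity, which here is the start time. A nonlinear idle cost depends on the *difference* between a start time and the preceding end time, and it needs a different argument. By Theorem 11, it also needs a distributional assumption.

One ingredient of our argument, Lemma 7, is a variant of the classical preservation of the reversed hazard rate order under convolution [12, Section 1.B].

## 3 Problem Formulation

Let $X_1,\dots,X_n$ be independent nonnegative durations with finite means. Set $s_1=0$. A schedule is a point of
$$\mathcal S=\{\mathbf s=(s_2,\dots,s_n):0\le s_2\le\dots\le s_n\}.$$
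The start times $T_i$ and end times $E_i$ satisfy
$$T_1=0,\qquad E_i=T_i+X_i,\qquad T_i=\max(E_{i-1},s_i).$$
Job $i\ge2$ is preceded by the idle time $I_i=(s_i-E_{i-1})^+$ and suffers the delay $W_i=(E_{i-1}-s_i)^+$. The objective is
$$c(\mathbf s)=\sum_{i=2}^n\mathbb E\,g_i(E_{i-1}-s_i)+\mathbb E\,h(E_n),\tag{1}$$
where $g_i,h:\mathbb R\to[0,\infty)$ are convex and $g_i(0)=0$. We assume that $c$ is finite on $\mathcal S$.

The function $h$ can charge for ending the session early or late. The model of [1] has $h=0$ and a common penalty. Its $l_2$-type objective is
$$c_2(\mathbf s)=\sum_{i=2}^n\mathbb E(E_{i-1}-s_i)^2 .$$

**Assumption 1.** For $i<n$, the distribution function $x\mapsto\mathbb P(X_i\le x)$ is log-concave.

This is weaker than log-concavity of the density. It holds for log-concave densities, for densities that are nonincreasing on their interval of support, and for lognormal distributions [13]. It therefore covers gamma and Weibull distributions of every shape. It also holds for constants, and it survives shifts and conditioning on $X_i\le b$. It fails for nondegenerate discrete distributions.

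The following examples show two different kinds of non-convexity.

**Example 2.** Let $n=3$ and let $X_1,X_2$ be exponential with mean 1. Then
$$\partial^2c_2/\partial s_2^2=4-2e^{-s_2}(s_3-s_2),$$
which is negative for large $s_3$. So Assumption 1 does not make $c_2$ convex in $\mathbf s$.

**Example 3.** Let $n=3$, let $X_1$ be uniform on $\{0,7,12\}$, and let $X_2=1$. Then $c_2=f(s_2)+(s_3-\mathbb EE_2)^2$, where
$$f(s)=\mathbb E(X_1-s)^2+\operatorname{Var}(\max(X_1,s)).$$
We have $f'(s)=\frac29(11s-76)$ on $(0,7)$ and $f'(s)=\frac29(11s-81)$ on $(7,12)$. Thus $c_2$ has strict local minima with $s_2=76/11$ and $s_2=81/11$. Their values are $f(7)-\frac1{99}$ and $f(7)-\frac{16}{99}$, so the first is not global.

## 4 Hidden Convexity

### 4.1 Expected idle times as coordinates

This subsection does not use Assumption 1. We first discard appointments that cannot possibly be met. Let $\ell_i=\operatorname{ess\,inf}X_i$ and
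$$\mathcal S_0=\{\mathbf s: s_i\ge s_{i-1}+\ell_{i-1},\ i=2,\dots,n\}\subseteq\mathcal S .$$
If all $\ell_i$ are zero, then $\mathcal S_0=\mathcal S$.

**Lemma 4.** *We have $\inf_{\mathcal S}c=\inf_{\mathcal S_0}c$. Every local minimizer of $c_2$ on $\mathcal S$ lies in $\mathcal S_0$.*

*Proof.* Given $\mathbf s\in\mathcal S$, put $\bar s_1=0$ and $\bar s_i=\max(s_i,\bar s_{i-1}+\ell_{i-1})$. Then $\bar{\mathbf s}\in\mathcal S_0$. By induction $T_i\ge\bar s_i$ a.s., so $E_{i-1}\ge\bar s_i$ a.s. whenever $\bar s_i>s_i$. Moving along the segment from $\mathbf s$ to $\bar{\mathbf s}$ therefore changes no start time or idle time, and it strictly reduces the delay of each job with $\bar s_i>s_i$. ∎

For $\mathbf r=(r_2,\dots,r_n)$, define
$$G_1(t,\mathbf r)=\mathbb E(t-X_1)^+,\qquad G_i(t,\mathbf r)=\mathbb E\big[(G_{i-1}(t-X_i,\mathbf r)-r_i)^+\big].\tag{2}$$
By induction, $G_i$ is jointly convex in $(t,\mathbf r)$, nondecreasing in $t$, and 1-Lipschitz in each argument. It depends on $\mathbf r$ only through $r_2,\dots,r_i$.

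**Proposition 5.** *The map $\mathbf s\mapsto\mathbf r=(\mathbb EI_2,\dots,\mathbb EI_n)$ is a homeomorphism from $\mathcal S_0$ onto $\mathbb R_+^{n-1}$. Each component of its inverse $\mathbf s(\mathbf r)$ is concave. Under the schedule $\mathbf s(\mathbf r)$,*
$$G_i(t,\mathbf r)=\mathbb E(t-E_i)^+,\qquad G_{i-1}(s_i(\mathbf r),\mathbf r)=r_i.\tag{3}$$

*Proof.* On $\mathcal S_0$, independence and induction give $\operatorname{ess\,inf}E_{i-1}=s_{i-1}+\ell_{i-1}$. The continuous function $t\mapsto\mathbb E(t-E_{i-1})^+$ vanishes up to this point and then increases strictly to infinity. Given the earlier appointments, each $r_i\ge0$ thus corresponds to exactly one admissible $s_i$.

The map is therefore a continuous bijection. It is proper, because $\mathcal S_0$ is closed and
$$s_i\le\mathbb ET_i=\sum_{j<i}\mathbb EX_j+\sum_{j=2}^ir_j.\tag{4}$$
Hence it is a homeomorphism.

Separating the cases $t\le s_i$ and $t>s_i$ gives
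$$\mathbb E(t-T_i)^+=\big(\mathbb E(t-E_{i-1})^+-r_i\big)^+.$$
Conditioning on $X_i$ now proves (3) by induction. Finally, the hypograph of $s_i(\cdot)$ is the convex set $\{(t,\mathbf r):\mathbf r\ge0,\ G_{i-1}(t,\mathbf r)\le r_i\}$. ∎

### 4.2 Convexity of the objective

Write $\hat c(\mathbf r)=c(\mathbf s(\mathbf r))$.

**Theorem 6.**

*(i) Under Assumption 1, $\hat c$ is convex on $\mathbb R_+^{n-1}$.*

*(ii) If, in addition, every $g_i$ is strictly convex on $(-\infty,0]$, then $\hat c$ is strictly convex.*

*(iii) If every $g_i$ is linear on $(-\infty,0]$, then $\hat c$ is convex without Assumption 1.*

*Proof.* There are nonnegative measures $\mu_i,\nu_i$ on $[0,\infty)$ such that
$$g_i(z)=\int(z-y)^+\mu_i(dy)+\int(-z-y)^+\nu_i(dy).$$
Likewise, on $[0,\infty)$ the function $h$ is an affine function plus a nonnegative mixture of functions $(z-y)^+$. By (4), $\mathbb EE_i$ is affine in $\mathbf r$. So it suffices to consider
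$$\mathbb E(E_n-y)^+,\qquad\mathbb E(W_i-y)^+,\qquad\mathbb E(I_i-y)^+\qquad(y\ge0).$$

The function
$$\mathbb E(E_j-t)^+=G_j(t,\mathbf r)-t+\mathbb EE_j$$
is jointly convex in $(t,\mathbf r)$ and nonincreasing in $t$. This handles the first quantity. Taking $j=i-1$ and substituting the concave function $t=s_i(\mathbf r)+y$ handles the second. For $y=0$ the third quantity equals $r_i$, which proves (iii).

It remains to prove convexity of
$$J_{i,y}(\mathbf r)=\mathbb E(I_i-y)^+=G_{i-1}(s_i(\mathbf r)-y,\mathbf r).$$
Here a concave function is substituted into an *increasing* convex one, so the composition rule does not apply. We instead compare the errors of the linearization of $G_{i-1}$ at two values of $t$.

For a Borel function $D$ and a distribution function $F$, write $D\preceq F$ if $D\ge0$ on $\mathbb R$ and $D/F$ is nonincreasing on $\{F>0\}$. The next two lemmas are proved in Appendix A.

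**Lemma 7.** *Let $X$ have a log-concave distribution function and let $D\preceq F$. Then $\mathbb ED(\cdot-X)\preceq\mathbb EF(\cdot-X)$, provided the left side is finite.*

**Lemma 8.** *Suppose Assumption 1 holds. Fix $\mathbf r\in(0,\infty)^{n-1}$ and $j<n$, and let $F_j$ be the distribution function of $E_j$ under $\mathbf s(\mathbf r)$. There is a function $\mathbf a_j:\mathbb R\to\mathbb R^{n-1}$ such that, for all $\mathbf r'\in\mathbb R_+^{n-1}$ and $\delta\in\mathbb R$, the remainder*
$$D_j(t)=G_j(t+\delta,\mathbf r')-G_j(t,\mathbf r)-\delta F_j(t)+\mathbf a_j(t)\cdot(\mathbf r'-\mathbf r)$$
*satisfies $D_j\preceq F_j$.*

Fix $\mathbf r\in(0,\infty)^{n-1}$ and $\mathbf r'\in\mathbb R_+^{n-1}$, and write $s=s_i(\mathbf r)$. Apply Lemma 8 with $j=i-1$ and $\delta=s_i(\mathbf r')-s$, and drop the subscript $j$. By (3),
$$\begin{aligned}
D(s-y)&=J_{i,y}(\mathbf r')-J_{i,y}(\mathbf r)-\delta F(s-y)+\mathbf a(s-y)\cdot(\mathbf r'-\mathbf r),\\
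D(s)&=r_i'-r_i-\delta F(s)+\mathbf a(s)\cdot(\mathbf r'-\mathbf r).
\end{aligned}$$
Since $r_i>0$, we have $F(s)>0$. Put $q=F(s-y)/F(s)$. The relation $D\preceq F$ gives $D(s-y)\ge qD(s)$, including when $q=0$. The terms in $\delta$ cancel in this inequality, leaving
$$J_{i,y}(\mathbf r')\ge J_{i,y}(\mathbf r)+\big[q\,\mathbf e_i+q\,\mathbf a(s)-\mathbf a(s-y)\big]\cdot(\mathbf r'-\mathbf r),$$
where $\mathbf e_i$ is the unit vector of the coordinate $r_i$.

The vector in brackets does not depend on $\mathbf r'$. So $J_{i,y}$ has a supporting affine function at every point of the open orthant, and it is convex there. By continuity it is convex on the closed orthant. This proves (i).

For (ii), let $\mathbf r\ne\mathbf r'$ have midpoint $\mathbf r''$. Let $i$ be the first coordinate in which they differ, say $r_i<r_i'$. The law of $E_{i-1}$ is the same at all three points. Let $e$ be its essential infimum, so that $e\le s_i(\mathbf r)<s_i(\mathbf r'')<s_i(\mathbf r')$. For
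$$s_i(\mathbf r'')-e<y<s_i(\mathbf r')-e,$$
the function $J_{i,y}$ vanishes at $\mathbf r$ and $\mathbf r''$ and is positive at $\mathbf r'$. Strict convexity of $g_i$ gives this interval positive $\nu_i$-measure. All other contributions to $\hat c$ are convex, so the midpoint inequality for $\hat c$ is strict. ∎

The theorem has consequences in the original variables.

**Corollary 9.** *Suppose Assumption 1 holds.*

*(i) Every local minimizer of $c$ on $\mathcal S_0$ is a global minimizer on $\mathcal S$.*

*(ii) The objective $c_2$ has exactly one local minimizer on $\mathcal S$.*

*(iii) Let $c$ be differentiable at an interior point $\mathbf s=\mathbf s(\mathbf r)$ of $\mathcal S_0$, and let $p_i=\mathbb P(I_i>0)$ under $\mathbf s$. Then, for every $\mathbf r'\ge0$,*
$$c(\mathbf s)-c(\mathbf s(\mathbf r'))\le\|\mathbf r'-\mathbf r\|_1\sum_{i=2}^n\frac1{p_i}\left|\frac{\partial c}{\partial s_i}(\mathbf s)\right|.\tag{5}$$
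*In particular, every interior stationary point is globally optimal.*

*Proof.* Homeomorphisms preserve local minimizers, so (i) follows from Theorem 6 and Lemma 4. Jensen's inequality gives $\hat c_2(\mathbf r)\ge\|\mathbf r\|_2^2$, so the continuous function $\hat c_2$ attains its minimum. Theorem 6(ii) and Lemma 4 then give (ii).

For (iii), put $\mathbf v=\mathbf r'-\mathbf r$. All $r_i$ and $p_i$ are positive. The concave function $\theta\mapsto s_i(\mathbf r+\theta\mathbf v)$ thus has a finite right derivative $\dot s_i$ at $0$. By (3) and the Lipschitz property, for small $\theta>0$,
$$|G_{i-1}(s_i(\mathbf r+\theta\mathbf v),\mathbf r)-G_{i-1}(s_i,\mathbf r)|\le\theta\|\mathbf v\|_1 .$$
Both one-sided slopes of $G_{i-1}(\cdot,\mathbf r)$ at $s_i$ are at least $p_i$, so $p_i|\dot s_i|\le\|\mathbf v\|_1$. Convexity gives $\hat c(\mathbf r')-\hat c(\mathbf r)\ge\nabla c(\mathbf s)\cdot\dot{\mathbf s}$, and (5) follows. ∎

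**Remark 10.** For $c_2$ and an optimal $\mathbf r'$, both $\mathbf r$ and $\mathbf r'$ are nonnegative with squared Euclidean norm at most $c_2(\mathbf s)$. Hence $\|\mathbf r'-\mathbf r\|_1\le\sqrt{2n\,c_2(\mathbf s)}$, and (5) bounds the optimality gap using only quantities evaluated at $\mathbf s$.

The proof of Theorem 6 also shows that service constraints $\mathbb E\phi(I_i)\le b$ and $\mathbb E\phi(W_i)\le b$, with $\phi$ nondecreasing and convex, are convex constraints in $\mathbf r$.

### 4.3 Necessity of log-concavity

One might hope that other coordinates would work for a larger class of distributions. The next theorem rules this out, since a non-global local minimum persists under every homeomorphism.

**Theorem 11.** *Let $X\ge0$ have a finite mean and a distribution function $F$ that is not log-concave. Take $n=2$, $X_1=X$ and $X_2=0$. There are $y,\lambda,\Delta>0$ such that the objective (1) with*
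$$g_2(z)=(-z-y)^+,\qquad h(z)=\lambda|z-\Delta|$$
*has a local minimizer on $\mathcal S_0$ that is not global.*

*Proof.* Let $\ell=\operatorname{ess\,inf}X$. Suppose $q_y(s)=F(s-y)/F(s)$ were nondecreasing on $(\ell,\infty)$ for every $y>0$. Then $\log F$ would be midpoint concave and monotone there, hence concave. By right continuity, $F$ would be log-concave. So there are $y>0$, $\ell<a<b$ and $\lambda$ with $q_y(a)>\lambda>q_y(b)$.

Let $G(s)=\mathbb E(s-X)^+$ and $\Phi(s)=G(s-y)-\lambda G(s)$. The right derivative of $\Phi$ is $F(s)(q_y(s)-\lambda)$, which is positive at $a$ and negative at $b$. Choose $\Delta>b$ with $\Phi(\Delta)<\Phi(b)$. A maximizer $x$ of $\Phi$ on $[a,\Delta]$ then satisfies
$$\Phi(x)>\max(\Phi(a),\Phi(\Delta)).\tag{6}$$

On $[\ell,\Delta]$ we have $c(s)=\Phi(s)+\lambda\mathbb E|X-\Delta|$, and on $[\Delta,\infty)$ the function $c$ is nondecreasing. Thus $c$ attains a minimum on each of $[\ell,x]$ and $[x,\infty)$. By (6), neither is attained at $x$, so both are local minima on $\mathcal S_0=[\ell,\infty)$. If their values differ, we are done.

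Otherwise, increase $\lambda$ by an $\epsilon>0$ small enough to preserve (6). The minimum of $\Phi$ on $[\ell,x]$ falls by at most $\epsilon G(x)$. Its minimum on $[x,\Delta]$ falls by more, because $G$ is strictly increasing there. The two values now differ. ∎

## 5 Complexity of the $l_2$-type Problem

### 5.1 Log-concave distribution functions

An empirical distribution is discrete, so sample average approximation need not inherit the convexity of Theorem 6. Example 3 shows what can go wrong. In the coordinates $\mathbf r$, however, a sampled objective is uniformly close to a convex function, and this is enough.

**Theorem 12.** *Suppose Assumption 1 holds and the durations take values in $[0,1]$. There is a randomized algorithm which, given $\epsilon\in(0,1)$ and independent samples of the durations, returns $\mathbf s\in\mathcal S$ with $c_2(\mathbf s)\le\min_{\mathcal S}c_2+\epsilon$ with probability at least $2/3$. The numbers of samples and arithmetic operations are polynomial in $n$ and $1/\epsilon$.*

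The proof is given in Appendix A.

### 5.2 General distributions

Suppose the durations are polynomially bounded integers with given rational probabilities. Each $E_i$ is then an appointment time plus a polynomially bounded integer. So $c_2$ can be evaluated exactly at any rational schedule, in polynomial time, by successive convolutions. Minimizing it is nevertheless hard.

**Theorem 13.** *There is a constant $k_0$ for which the following task is NP-hard. Given independent durations with values in $\{0,1,\dots,n^{k_0}\}$ and rational probabilities, find $\mathbf s\in\mathcal S$ with $c_2(\mathbf s)\le\min_{\mathcal S}c_2+n^{-k_0}$.*

The proof, in Appendix A, is a reduction from MAX-CUT. A rare overrun of job $j$ that ends near the appointment of job $i$ creates a concave kink involving $s_j$ and $s_i$. We use one such kink for each edge of the graph.

Dividing all durations by $n^{k_0}$ shows that Theorem 12 fails without Assumption 1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

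## 6 Conclusions

The non-convexity observed in [1] can be removed when the durations have log-concave distribution functions. Every objective of the form (1) is then convex in the expected idle times, and the $l_2$-type objective has a single local minimum. No larger class of distributions has this convexity property for all penalties. For general independent durations, the $l_2$-type problem is NP-hard.

Theorem 11 chooses the penalty to suit the distribution. It remains open which larger classes are tractable for the quadratic penalty alone. Distributions with no-shows, which usually violate Assumption 1, are a natural case to examine.

## Appendix A: Proofs

### Proof of Lemma 7

Nonnegativity is clear. Fix $t\in\mathbb R$ and $y>0$. We must show that
$$\mathbb ED(t-X)\;\mathbb EF(t-y-X)\le\mathbb ED(t-y-X)\;\mathbb EF(t-X).$$

Let $F_X$ be the distribution function of $X$. By log-concavity, $x\mapsto F_X(x-y)/F_X(x)$ is nondecreasing, where $0/0=0$. It is right-continuous with limits 0 and 1, so it is the distribution function of a random variable $Z$. Take $Z$ independent of $X$. Then $\max(X,Z)$ has the law of $X+y$.

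Put $V=t-X$. The variable $t-y-X$ has the law of $V\wedge(t-Z)$. Conditioning on $Z$, it suffices to prove that for every real $k$,
$$\mathbb ED(V)\;\mathbb EF(V\wedge k)\le\mathbb ED(V\wedge k)\;\mathbb EF(V).$$
This follows by substituting two independent copies of $V$ into the symmetric inequality
$$D(u)F(v\wedge k)+D(v)F(u\wedge k)\le D(u\wedge k)F(v)+D(v\wedge k)F(u).\tag{7}$$
We verify (7) for $u\le v$.

- If $v\le k$, the two sides are equal.
- If $k\le u$, add the inequalities $D(u)F(k)\le D(k)F(u)$ and $D(v)F(k)\le D(k)F(v)$.
- If $u<k<v$, then (7) reads $F(u)[D(v)-D(k)]\le D(u)[F(v)-F(k)]$. This is clear when $F(u)=0$. Otherwise $\psi=D/F$ is nonincreasing on $[u,\infty)$, and
$$D(v)-D(k)\le\psi(k)[F(v)-F(k)]\le\psi(u)[F(v)-F(k)].$$

This proves (7) and the lemma. ∎

### Proof of Lemma 8

Write $s_j=s_j(\mathbf r)$ and define
$$\mathbf a_1=0,\qquad\mathbf a_j(t)=\mathbb E\big[\mathbf 1\{t-X_j\ge s_j\}\,(\mathbf a_{j-1}(t-X_j)+\mathbf e_j)\big].$$
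These functions are bounded and do not depend on $\mathbf r'$ or $\delta$.

Let $\tilde F_j$ be the distribution function of $T_j$, so that $F_j=\mathbb E\tilde F_j(\cdot-X_j)$. We argue by induction on $j$. By Lemma 7, it suffices to find $\tilde D_j\preceq\tilde F_j$ with $D_j=\mathbb E\tilde D_j(\cdot-X_j)$.

For $j=1$ we have $\tilde F_1(t)=\mathbf 1\{t\ge0\}$. Take
$$\tilde D_1(t)=(t+\delta)^+-t^+-\delta\,\mathbf 1\{t\ge0\}.$$
It equals $(t+\delta)^+$ for $t<0$ and $(-t-\delta)^+$ for $t\ge0$. Hence $\tilde D_1\preceq\tilde F_1$.

For $j\ge2$ we have
$$\tilde F_j(t)=\mathbf 1\{t\ge s_j\}F_{j-1}(t),$$
$$(G_{j-1}(t,\mathbf r)-r_j)^+=\mathbf 1\{t\ge s_j\}(G_{j-1}(t,\mathbf r)-r_j).$$
Let $A(t)=G_{j-1}(t+\delta,\mathbf r')-r_j'$, which is nondecreasing. By (2), $D_j=\mathbb E\tilde D_j(\cdot-X_j)$ with
$$\tilde D_j(t)=A(t)^+-\mathbf 1\{t\ge s_j\}\big[G_{j-1}(t,\mathbf r)-r_j+\delta F_{j-1}(t)-(\mathbf a_{j-1}(t)+\mathbf e_j)\cdot(\mathbf r'-\mathbf r)\big].$$
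The bracket equals $A(t)-D_{j-1}(t)$. Therefore
$$\tilde D_j(t)=\begin{cases}A(t)^+,&t<s_j,\\ D_{j-1}(t)+(-A(t))^+,&t\ge s_j.\end{cases}$$
By the induction hypothesis this is nonnegative. On $[s_j,\infty)$, both $D_{j-1}/F_{j-1}$ and $(-A)^+/F_{j-1}$ are nonincreasing. Thus $\tilde D_j\preceq\tilde F_j$. ∎

### Proof of Theorem 12

*Step 1: a bounded domain.* Let $B=2n^2$. For $\mathbf r\in[0,2n]^{n-1}$, (4) shows that all appointment and end times lie in $[0,B]$. Hence $0\le\hat c_2\le nB^2$ on this cube.

The schedule $s_i=i-1$ costs at most $n$, and $\hat c_2(\mathbf r)\ge\|\mathbf r\|_2^2$. So the minimizer $\mathbf r^*$ lies in $[0,n]^{n-1}$.

Put $\rho=\epsilon/(nB^2)$ and $\mathcal Q=[\rho,n]^{n-1}$. The point $(1-\rho)\mathbf r^*+\rho\mathbf 1$ lies in $\mathcal Q$, so Theorem 6 gives
$$\min_{\mathcal Q}\hat c_2\le\min_{\mathcal S}c_2+\epsilon.$$
Convexity and boundedness on the larger cube also make $\hat c_2$ Lipschitz on $\mathcal Q$, with constant $nB^2/\rho$ in the maximum norm.

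*Step 2: approximate evaluation.* Let $1/\gamma$ be an integer, to be chosen below. Draw $\lceil\gamma^{-2}\log(20n)\rceil$ samples of each duration and round them down to $\gamma\mathbb Z$. Let $\tilde X_1,\dots,\tilde X_n$ be independent with the resulting empirical laws. By Proposition 15 and the quantile coupling, with probability at least $0.9$ these laws admit couplings with $\mathbb E|X_i-\tilde X_i|\le2\gamma$ for all $i$. We work on this event.

Define $\tilde G_i$ by (2) with the durations $\tilde X_i$. Induction gives $|\tilde G_i-G_i|\le2i\gamma$. For $\mathbf r\in\mathcal Q$, compute $\tilde G_i(\cdot,\mathbf r)$ on $\gamma\mathbb Z\cap[0,B]$, and let $\tilde s_i$ be the first grid point where $\tilde G_{i-1}\ge r_i$. This is the schedule of Proposition 5 for the durations $\tilde X_i$, rounded up to the grid. Thus $\tilde{\mathbf s}\in\mathcal S$ and
$$|G_{i-1}(\tilde s_i,\mathbf r)-r_i|\le2n\gamma.$$

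The convex function $G_{i-1}(\cdot,\mathbf r)$ vanishes at $0$ and equals $r_i\ge\rho$ at $s_i(\mathbf r)\le B$. Consequently
$$|G_{i-1}(t,\mathbf r)-r_i|\ge(\rho/B)\,|t-s_i(\mathbf r)|\qquad(t\ge0),$$
and so $\|\tilde{\mathbf s}-\mathbf s(\mathbf r)\|_\infty\le2n\gamma B/\rho$.

Let $\tilde c(\mathbf r)$ be the $l_2$-type cost of $\tilde{\mathbf s}$ under the durations $\tilde X_i$, computed by convolution on the grid. Each mismatch $E_{i-1}-s_i$ is at most $B+1$ in absolute value. When the schedule, the durations or both are replaced by their approximations, it changes by at most
$$2\|\tilde{\mathbf s}-\mathbf s(\mathbf r)\|_\infty+\sum_j|X_j-\tilde X_j|.$$
A choice of $1/\gamma$ polynomial in $n$ and $1/\epsilon$ therefore ensures that, for all $\mathbf r\in\mathcal Q$,
$$|\tilde c(\mathbf r)-\hat c_2(\mathbf r)|\le\epsilon/n,\qquad|c_2(\tilde{\mathbf s})-\hat c_2(\mathbf r)|\le\epsilon/n.$$

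*Step 3: optimization.* Apply Theorem 14 on $\mathcal Q$ with $f=\hat c_2$ and $\tilde f=\tilde c$, and return the schedule $\tilde{\mathbf s}$ of the point found. By Markov's inequality, its optimality gap is $O(\epsilon)$ with conditional probability at least $0.9$. Rescaling $\epsilon$ by a constant finishes the proof. ∎

### Proof of Theorem 13

Computing the maximum cut size $M$ of a simple graph is NP-hard [16]. Let the graph have the $N=m-1\ge2$ vertices $2,\dots,m$, and put $n=m+1$. We use vectors $\mathbf u=(u_2,\dots,u_n)$ with the convention $u_1=0$, and $\|\cdot\|$ denotes the Euclidean norm.

*Step 1: a continuous form of the cut problem.* Let $K=N^3$. For $1\le j<i\le m$, set $\kappa_{ji}=K$ if $j=1$, set $\kappa_{ji}=1$ if $\{j,i\}$ is an edge, and set $\kappa_{ji}=0$ otherwise. Define
$$\bar\kappa=\sum_{j<i}\kappa_{ji},\qquad\kappa(\mathbf u)=\sum_{j<i}\kappa_{ji}|u_j-u_i|,\qquad v=\max_{\mathbf u}\big(2\kappa(\mathbf u)-\|\mathbf u\|^2\big).$$

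We have $\kappa(\mathbf u)=\max_{\mathbf z}\mathbf z\cdot\mathbf u$ over the vectors $\mathbf z=K\mathbf x+\mathbf w$. Here $x_2,\dots,x_m\in\{\pm1\}$, $x_n=0$, and $\mathbf w$ is a sum of one vector $\pm(\mathbf e_j-\mathbf e_i)$ for each edge. Hence $v=\max_{\mathbf z}\|\mathbf z\|^2$, and the maximum defining $v$ is attained at a point $\mathbf u=\mathbf z$ with $\|\mathbf z\|_\infty\le\bar\kappa$.

Now $\|\mathbf z\|^2=K^2N+2K\,\mathbf x\cdot\mathbf w+\|\mathbf w\|^2$. The maximum of $\mathbf x\cdot\mathbf w$ is $2M$, and $\|\mathbf w\|^2\le N^3$. So
$$0\le v-K^2N-4KM\le K.$$
Knowing $v$ to within 1 therefore determines $M$.

*Step 2: an auxiliary appointment system.* Let $1/\epsilon$ be an integer of polynomial size, large enough that $\omega=4m\epsilon\bar\kappa^2$ satisfies $12\omega N\bar\kappa^2\le1$. Since $v\le N\bar\kappa^2$, we have $3\omega v\le1/4$.

Let $Y_1,\dots,Y_m$ be independent. The variable $Y_j$ equals $i-j$ with probability $\epsilon\kappa_{ji}$ for $j<i\le m$, and equals $0$ otherwise. For the appointments $t_i=i-1+u_i$ and durations $Y_j$, the start times are
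$$T_k^Y(\mathbf u)=\max_{j\le k}\,(t_j+Y_j+\dots+Y_{k-1}).$$
Put
$$\Lambda(\mathbf u)=\mathbb E\sum_{k=2}^m\big(T_k^Y(\mathbf u)-T_k^Y(\mathbf 0)\big).$$
The sum inside the expectation is at most $m\max_{i\le m}|u_i|$ in absolute value. In particular, it is bounded by both $m\|\mathbf u\|_\infty$ and $m\kappa(\mathbf u)$.

Let $\mathcal U=\{\mathbf u:\|\mathbf u\|_\infty\le1/2\}$ and $\mathbf u\in\mathcal U$. If all $Y_j$ vanish, the $k$th summand is $u_k$. If the only nonzero duration is $Y_j=i-j$, the $k$th summand is
$$\begin{cases}u_j,&j<k<i,\\ \tfrac12(u_j+u_i)+\tfrac12|u_j-u_i|,&k=i,\\ u_k,&\text{otherwise.}\end{cases}$$

Consider the law that gives each of these single-overrun outcomes probability exactly $\epsilon\kappa_{ji}$ and gives the zero outcome probability $1-\epsilon\bar\kappa$. Under this law the expected sum is $\mathbf b\cdot\mathbf u+\frac\epsilon2\kappa(\mathbf u)$, for an explicit rational vector $\mathbf b$ with $\|\mathbf b\|_1\le m$.

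Under the true law, these outcomes have probabilities at least $\epsilon\kappa_{ji}(1-\epsilon\bar\kappa)$ and $1-\epsilon\bar\kappa$. The two laws are thus within $2\epsilon^2\bar\kappa^2$ in $\ell_1$ distance, and
$$\big|\Lambda(\mathbf u)-\mathbf b\cdot\mathbf u-\tfrac\epsilon2\kappa(\mathbf u)\big|\le\tfrac\epsilon2\,\omega\,\kappa(\mathbf u)\qquad(\mathbf u\in\mathcal U).$$

Set $\theta=1/(16m)$ and $\eta=\theta\epsilon/2$, and define
$$\Psi(\mathbf u)=\|\mathbf u\|^2-2\theta\big(\Lambda(\mathbf u)-\mathbf b\cdot\mathbf u\big).$$
On $\mathcal U$, $\Psi$ lies between the two functions $\|\mathbf u\|^2-2\eta(1\pm\omega)\kappa(\mathbf u)$. By Step 1, their minima are $-\eta^2(1\pm\omega)^2v$ and are attained in $\mathcal U$. Hence
$$\Big|\eta^{-2}\min_{\mathcal U}\Psi+v\Big|\le3\omega v\le\tfrac14.\tag{8}$$
Outside $\mathcal U$,
$$\Psi(\mathbf u)\ge\|\mathbf u\|^2-4\theta m\|\mathbf u\|_\infty\ge\tfrac12\|\mathbf u\|^2.\tag{9}$$

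*Step 3: the durations.* Below, $P$ denotes bounds that are polynomial in $m$ and may change from line to line. They do not depend on $\mathbf u$ or on a large integer $H$, which is chosen last and has polynomial size. Let $L=H^4$.

Take Bernoulli variables $\xi,\zeta_1,\dots,\zeta_m$, independent of each other and of the $Y_j$, with $\mathbb P(\xi=0)=\theta/H$. Define $X_n=0$ and
$$X_k=L(1-\zeta_k)+Y_k+H\xi\,\mathbf 1\{k=1\}\qquad(1\le k\le m).$$
These are independent nonnegative integers of polynomial size.

Write $\Sigma_k=Y_1+\dots+Y_{k-1}$ and $\beta_k=k-\mathbb E\Sigma_k+\theta(1-b_{k+1})$. Choose the probabilities $\mathbb P(\zeta_k=1)$ so that $\mu_k=\mathbb EX_k-L$ satisfies
$$\mu_1=1-\theta b_2,\qquad\mu_k=\beta_k-H\quad(2\le k\le m).$$
Each required probability is a computable rational number within $P/L$ of $H/L$. It lies in $[0,2H/L]$ when $H$ is large.

Parametrize schedules by $s_i=(i-1)L+t_i$, with $t_i=i-1+u_i$ as before, and put $\tilde T_k=T_k-(k-1)L$. Since $X_k$ is independent of $T_k$,
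$$c_2=\sum_{k=1}^m\operatorname{Var}X_k+Q(\mathbf u),\qquad Q(\mathbf u)=\sum_{k=1}^m\mathbb E(\tilde T_k+\mu_k-t_{k+1})^2.$$
If $k\ge2$, $t_2,\dots,t_k\le H$ and all $\zeta_j$ vanish, then
$$\tilde T_k=H+\Sigma_k\ \text{ when }\xi=1,\qquad\tilde T_k=T_k^Y(\mathbf u)\ \text{ when }\xi=0.\tag{10}$$

*Step 4: comparison of $Q$ and $\Psi$.* Suppose all $t_i\le H$. For every outcome,
$$t_k\le\tilde T_k\le\max_j|t_j|+H+m^2.$$
Thus each square in $Q$ is at most $PH^2(1+\|\mathbf u\|^2)$. Some $\zeta_j$ is nonzero with probability at most $2m/H^3$. Replacing $\tilde T_k$ by its expression in (10) therefore changes $Q$ by at most $P(1+\|\mathbf u\|^2)/H$.

After this replacement, the term with index $k\ge2$ is
$$\Big(1-\frac\theta H\Big)\mathbb E(\Sigma_k+\beta_k-t_{k+1})^2+\frac\theta H\,\mathbb E(T_k^Y+\beta_k-t_{k+1}-H)^2.$$
Up to another error of at most $P(1+\|\mathbf u\|^2)/H$, this equals
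$$\mathbb E(\Sigma_k+\beta_k-t_{k+1})^2+\theta H-2\theta\,\mathbb E(T_k^Y+\beta_k-t_{k+1}).$$
By the choice of $\beta_k$, the last expression is a constant plus
$$u_{k+1}^2+2\theta b_{k+1}u_{k+1}-2\theta\,\mathbb ET_k^Y(\mathbf u).$$
The term with $k=1$ is exactly $(u_2+\theta b_2)^2$. Summing over $k$ gives $Q(\mathbf 0)\le PH$ and, with $\tau=P/H$,
$$|Q(\mathbf u)-Q(\mathbf 0)-\Psi(\mathbf u)|\le\tau(1+\|\mathbf u\|^2).\tag{11}$$

*Step 5: recovering the cut.* For large $H$, no point outside $\mathcal U$ is optimal. There are two cases.

- If all $t_i\le H$, then (9) and (11) give $Q(\mathbf u)>Q(\mathbf 0)$ as soon as $\tau<1/10$.
- Otherwise, let $k+1$ be the first index with $t_{k+1}>H$. With probability at least $1/2$, $\xi=1$ and all $\zeta_j$ vanish. On this event $\tilde T_k+\mu_k\le P$, by (10) when $k\ge2$ and directly when $k=1$. So $Q(\mathbf u)\ge\frac12(H-P)^2>Q(\mathbf 0)$.

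All schedules with $\mathbf u\in\mathcal U$ lie in $\mathcal S$, and on $\mathcal U$ the error in (11) is at most $n\tau$. Choose $H$ so that also $n\tau\le\eta^2/4$. Let $\mathbf s^0$ be the schedule with $\mathbf u=\mathbf 0$. By (8) and (11),
$$\left|\frac{c_2(\mathbf s^0)-\min_{\mathcal S}c_2}{\eta^2}-v\right|\le\frac12 .$$

The objective can be evaluated exactly in polynomial time, as noted in Section 5.2. So any schedule within $\eta^2/2$ of the optimum determines $v$ to within 1, and hence determines $M$. The durations and $2/\eta^2$ are bounded by a fixed power of $n$, which proves the theorem. ∎

## Appendix B: Useful Theorems and Propositions

**Theorem 14** (Corollary 1 of [14], for a cube). *Let $f$ be convex and $C$-Lipschitz in the maximum norm on a cube $\mathcal Q\subset\mathbb R^d$ of side $R$. Suppose $|\tilde f-f|\le\epsilon/d$ on $\mathcal Q$. There is a randomized algorithm that uses only evaluations of $\tilde f$ and returns $x\in\mathcal Q$ with $\mathbb Ef(x)-\min_{\mathcal Q}f=O(\epsilon)$. The numbers of evaluations and arithmetic operations are polynomial in $d$ and $\log(2+CR/\epsilon)$.*

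**Proposition 15** (Dvoretzky–Kiefer–Wolfowitz inequality [15]). *Let $\hat F$ be the empirical distribution function of $k$ independent samples from a distribution function $F$. For every $\gamma>0$,*
$$\mathbb P\Big(\sup_x|\hat F(x)-F(x)|>\gamma\Big)\le2e^{-2k\gamma^2}.$$
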